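\documentclass[pra,onecolumn,nofootinbib]{revtex4}
\usepackage[a4paper,margin=0.9in]{geometry}
\usepackage{amsmath,amssymb,amsthm}
\usepackage{algorithm,algpseudocode}
\usepackage{hyperref}
\newtheorem{theorem}{Theorem}[section]
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{corollary}[theorem]{Corollary}
\theoremstyle{definition}
\newtheorem{definition}[theorem]{Definition}
\newtheorem{assumption}[theorem]{Assumption}
\newcommand{\E}{\mathbb{E}}
\newcommand{\z}{\mathbf{z}}
\newcommand{\w}{\mathbf{w}}
\newcommand{\x}{\mathbf{x}}
\newcommand{\g}{\mathbf{g}}
\newcommand{\ket}[1]{|#1\rangle}
\newcommand{\bra}[1]{\langle #1|}
\DeclareMathOperator{\tr}{tr}
\DeclareMathOperator{\sign}{sign}

\begin{document}

\title{An exponential quantum memory advantage for training wide and deep pooled networks on bag-of-patches data}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{abstract}
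Depth makes the neural tangent kernel nearly diagonal, which has been proposed as a route to fast training with a quantum random access memory (QRAM). We prove an exponential advantage in memory that needs no QRAM and no complexity assumption. The network is infinitely wide, has at least logarithmic depth, and averages its outputs over $P$ patches of dimension $d$. The patches of an image are independent draws from an image-dependent bounded density on the sphere. The two classes differ along a bounded number of unknown directions and agree in all moments below a fixed order $j\geq2$. The activation has nonzero Hermite coefficients of degrees $1$ and $j$. Once $P\gtrsim d^{\lceil j/2\rceil}$, a learner that reads one patch at a time and holds $O(\log d)$ qubits estimates the normalized prediction, on one test image, of the network trained on $n\geq d^{2j}$ images. On a family of such distributions that the network classifies with vanishing error, every classical streaming learner needs $\Omega(d/P^{1/j})$ bits, even with unlimited time and training data. Both thresholds are sharp: logarithmic memory becomes possible at $P\approx d^{\lceil j/2\rceil}$ for quantum learners and at $P\approx d^j$ for classical ones. Under a margin condition and for larger $P$, an exponential gap persists on an unending stream of predictions. For $j=2$, a single prediction needs only one look at each pixel.
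\end{abstract}

\maketitle
\setcounter{secnumdepth}{0}

A basic goal of quantum machine learning is an exponential advantage for an ordinary deep network on classical data. Zlokapa, Neven and Lloyd~\cite{ZNL} proposed to find one in the infinite-width limit, where gradient descent becomes regression with the neural tangent kernel (NTK)~\cite{Jacot,Lee}. At logarithmic depth the kernel matrix is almost diagonal~\cite{AAK}, and they used this to obtain a polylogarithmic-time quantum algorithm. They also reported numerical evidence that convolutional networks with pooling behave in the same way. Their algorithm needs a QRAM, together with data-dependent conditions on state preparation and readout. Its speedup is measured against gradient descent, so it remains open to the usual objections about loading costs and better classical algorithms~\cite{Aaronson,Tang}.

Here we show that the same two ingredients, depth and pooling, give an exponential advantage over \emph{every} classical streaming learner. The resource saved is memory. Depth turns the trained network into a sum over examples, which a few qubits can accumulate as the data stream past. Pooling turns a test image into a measurement of those qubits. The data are classical, dense and independently sampled, and training comes before testing.

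We study images made of $P$ patches of dimension $d$, drawn independently from a bounded density that may change from image to image. The classes differ along a bounded number of hidden filter directions and agree in their moments of order below $j\geq2$. The task is to estimate the prediction of the trained network on a test image, with the data arriving one patch at a time. Our main result determines when this can be done in logarithmic memory. For $P=d^\zeta$ and an activation function with nonzero Hermite coefficients of degrees $1$ and $j$, the memory required in the worst case over these distributions is as follows.
\begin{center}
\begin{tabular}{c|c|c|c}
 & $\;0<\zeta<\lceil j/2\rceil\;$ & $\;\lceil j/2\rceil<\zeta<j\;$ & $\zeta>j$\\ \hline
quantum & $d^{\Omega(1)}$ & $O(\log d)$ & $\;O(\log d)\;$\\
classical & $\Omega(d^{1-\zeta/j})$ & $\Omega(d^{1-\zeta/j})$ & $O(\log d)$
\end{tabular}
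\end{center}
For even $j$, the gap at the left edge of the middle column is $O(\log d)$ qubits against $\Omega(\sqrt d)$ bits. The lower bounds apply to any method of predicting the label, with any amount of training data.

Exponential savings in communication and streaming space are known for other problems~\cite{Raz,GKKRW,KPV}, and for $j=2$ our readout is a streaming relative of the vector-in-subspace protocol~\cite{Raz}. The closest work in learning is that of Zhao et al.~\cite{Zhao}, who prove an exponential memory advantage for linear classification and dimension reduction without QRAM. Their hard instances encode an oracle circuit in the training matrix, and their lower bounds either limit the number of samples or let the distribution change in time. We use their idea of driving a small quantum system with classical samples, which builds on density matrix exponentiation and random product formulas~\cite{LMR,Campbell}. Gilboa et al.~\cite{Gilboa} obtain exponential communication advantages for a class of distributed models that includes certain graph networks. The present result concerns a deep network with a standard activation function, and its hard instance is a fixed distribution with one hidden filter. It also includes a quantum lower bound that locates the onset of the advantage.

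\section{Neural tangent kernel framework}

An image $\x=(\z_1,\dots,\z_P)$ consists of $P$ unit vectors in $\mathbb R^d$. We apply the fully-connected network of Ref.~\cite{ZNL}, with $L$ hidden layers and normalized activation $\sigma$, to each patch and average the outputs. This is a convolutional network with non-overlapping first-layer filters, $1\times1$ filters in later layers, and global average pooling. If $\Theta_L(\z\cdot\z')$ is the NTK of the fully-connected network, the pooled kernel and the mean output after training on $n$ images are~\cite{Jacot,Lee}
\begin{equation}\label{eq:pred}
k(\x,\x')=\frac1{P^2}\sum_{u,v=1}^P\Theta_L(\z_u\cdot\z'_v),\qquad F(\x_*)=\mathbf k_*^TK^{-1}\mathbf y .
\end{equation}
Here $K_{ii'}=k(\x_i,\x_{i'})$, $(\mathbf k_*)_i=k(\x_*,\x_i)$ and $\mathbf y\in\{\pm1\}^n$. Throughout, ``the trained network'' means $F$, with the exact inverse. We take $L\geq 8\log(nP)/\mu$, where $\mu$ is the coefficient of nonlinearity of $\sigma$. This includes the convergence depth of Ref.~\cite{ZNL} for a dataset of $nP$ patches.

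Each image has a label $y$ and a patch density $\nu$ on the sphere. The function $h=\E[y\nu]$ describes the difference between the classes. We require $h$ to depend on a bounded number of directions and to be orthogonal to polynomials of degree below $j$. The individual densities $\nu$ need only be bounded. For example, $j=2$ covers classes that differ in the variance of a filter response. Whitened patches that differ in skewness or kurtosis correspond to $j=3$ or $4$.

Let $\Phi(\z)$ be the suitably normalized traceless part of $\z^{\otimes j}$, and write $T_f=\int f(\z)\Phi(\z)\,d\z$. Section~\ref{sm:approx} of the Supplementary Information shows that, for $n\geq d^{2j}$, a positive multiple $\hat S$ of $F$ satisfies
\begin{equation}\label{eq:score}
\hat S(\x_*)=S(\nu)+o(1),\qquad S(\nu):=\langle T_h,T_\nu\rangle ,
\end{equation}
in probability, where $\nu$ is the density of the test image. The network therefore acts through the tensor $T_h$, which has $d^j$ entries.

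\section{Quantum algorithm}

Set $a=\lfloor j/2\rfloor$ and $b=\lceil j/2\rceil$. A real tensor $T$ of order $j$ can be read as an unnormalized vector $\ket T$ or as a $d^a\times d^b$ matrix. With an extra level $\ket\bot$, define Hamiltonians for loading, rotation and readout by
\begin{equation}\label{eq:gens}
\mathsf L[T]=i\big(\ket T\bra\bot-\ket\bot\bra T\big),\qquad
\mathsf R[T]=\begin{pmatrix}0&-iT\\ iT^T&0\end{pmatrix},\qquad
\mathsf A[T]=\begin{pmatrix}0&T\\ T^T&0\end{pmatrix}.
\end{equation}
Each acts on $O(\log d)$ qubits and is linear in $T$. One short pulse per test patch, with $T=\Phi(\z)$, therefore simulates evolution with $T=T_\nu$. Pulses with $T=y\Phi(\z)$ on labelled images simulate evolution with $T=T_h$.

Algorithm~\ref{alg} uses these evolutions to prepare a state $\rho$ with $\tr(\rho\,\mathsf A[T_\nu])\approx\gamma S(\nu)$ for a known constant $\gamma>0$. We call a register holding $\rho$ a \emph{cell}. The advantage comes from the readout. As a vector, $\Phi(\z)$ has variance of order $d^j$, and a small classical sketch needs that many test patches to average it out. As an operator it has variance of order only $d^b$.

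\begin{algorithm}[H]
\caption{Training and evaluating a pooled network. The constants $t_0,t_1,\tau$ are fixed in Section~\ref{sm:alg}.}\label{alg}
\begin{algorithmic}[1]
\Function{TrainCell}{labelled images}
\State Evolve $\ket\bot$ under $\mathsf L[T_h]$ for time $t_1$ and discard the column index
\State Draw $t\in[0,t_0]$ with density $2(t_0-t)/t_0^2$ and evolve under $\mathsf R[T_h]$ for time $t/2$
\EndFunction
\Function{Predict}{$m$ cells, test image}
\State Give each cell a probe qubit $\ket+$ and apply $e^{-i\tau\mathsf Z\otimes\mathsf A[T_\nu]/2}$ \Comment{first half of the patches}
\State Single prediction: measure $\mathsf Y$ on the probes and output the mean divided by $\tau\gamma$
\State Continual prediction: copy out only the majority, then undo the evolution \Comment{second half}
\EndFunction
\end{algorithmic}
\end{algorithm}

For a single prediction, a constant number of cells and $P=O(d^b)$ patches suffice. The cells can also be reused if $|S(\nu)|$ is bounded away from zero. The majority vote is then almost deterministic, and the remaining patches of the image undo the interaction. Up to logarithmic factors, a bank of cells lasts for $P/d^b$ test images, while a replacement takes $d^j/P$ labelled images to train. When $P\geq d^{(j+b)/2}\log^3d$, replacement outpaces wear, and $O(\log^2d)$ qubits follow the network's labels indefinitely. For even $j$, a classical learner at this value of $P$ still needs $d^{1/4-o(1)}$ bits.

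In general the learner has read-only access to the current patch, and all of its workspace counts as memory. For $j=2$ and a single prediction, even that access can be dropped. Each pixel is seen once and triggers $\mathrm{polylog}(d)$ gates.

\section{Memory lower bounds}

The hard distributions have a single hidden filter $\w$. Patches of class $y$ have density $1+yH(\w\cdot\z)$, where $H$ is a step function orthogonal to polynomials of degree below $j$. For $j=2$, one class has $|\w\cdot\z|$ above its median and the other below. As $d$ and $P$ grow, the trained network classifies these images with vanishing error.

A learner can benefit from a patch only to the extent that its memory is correlated with that patch. We show that the mutual information between the memory and the next patch is
\begin{equation}
O\big((s/d)^j\big)\ \text{ for $s$ bits},\qquad O\big((s+\log d)^{j+2}/d^{\lceil j/2\rceil}\big)\ \text{ for $s$ qubits},
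\end{equation}
however the memory was produced. A prediction with constant advantage over guessing requires these amounts to add up to a constant over the $P$ test patches. This gives both lower bounds in the table (Section~\ref{sm:lower}). The second also shows that pooling is essential: with few patches, a small quantum memory is no better than a guess on this family.

\section{Outlook}

For the architecture and data model studied here, a quantum learner can be exponentially smaller than any classical learner of comparable accuracy. The result concerns memory only, and our algorithm takes polynomial time. It does not establish the logarithmic training time proposed in Ref.~\cite{ZNL}. The analysis also relies on infinite width and on the conditional independence of patches. Overlapping filters, spatial mixing in later layers, and finite networks that learn features are natural next cases. We do not know whether continual prediction is possible down to $P\approx d^{\lceil j/2\rceil}$.

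\newpage
\begin{center}\textbf{\Large Supplementary information}\end{center}
\setcounter{secnumdepth}{3}
\setcounter{section}{0}

\section{Properties of the neural tangent kernel}\label{sm:ntk}

\subsection{Preliminaries}

Integrals, densities and function norms refer to the uniform probability measure on the unit sphere of $\mathbb R^d$. Logarithms are natural. For matrices, $\|\cdot\|$ is the operator norm and $\|\cdot\|_F$ the Frobenius norm.

We fix integers $j\geq2$ and $r\geq1$, numbers $B\geq1$ and $\epsilon>0$, and the activation $\sigma$. Implied constants may depend on these and on nothing else. The dimension $d$ is sufficiently large. As before, $a=\lfloor j/2\rfloor$ and $b=\lceil j/2\rceil$.

\begin{assumption}[Activation]\label{as:act}
For a standard Gaussian $X$, we have $\E\sigma(X)=0$, $\E\sigma(X)^2=1$ and $\chi:=\E\sigma'(X)^2<\infty$. If $p_i$ is the square of the $i$th normalized Hermite coefficient of $\sigma$, then $p_1>0$ and $p_j>0$. We put $\mu=1-p_1$.
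\end{assumption}

Normalized erf satisfies this for every odd $j$, and normalized ReLU for every even $j$.

\begin{assumption}[Data]\label{as:data}
Labelled images are i.i.d. Each is generated by drawing a pair $(y,\nu)$, with $y\in\{\pm1\}$ and $\nu\leq B$ a probability density, and then drawing $P$ patches independently from $\nu$. The function $h=\E[y\nu]$ is orthogonal to all polynomials of degree less than $j$. It depends only on the projection of its argument onto an unknown subspace $\mathcal W$ of dimension at most $r$.
\end{assumption}

In particular, $\|\nu\|_2\leq\sqrt B$ and $\|h\|_2\leq\sqrt B$.

We use standard facts about spherical harmonics~\cite{DaiXu}. The harmonics of degree $\ell$ form an irreducible representation of $O(d)$, isomorphic to the symmetric traceless tensors of order $\ell$. Its dimension $N_\ell$ increases with $\ell$, is $\Theta(d^\ell)$ for fixed $\ell$, and satisfies
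\begin{equation}\label{eq:dim}
N_\ell\geq\binom{d+\ell-2}{\ell}\geq(d/\ell)^\ell\qquad(\ell\geq2).
\end{equation}
The projection $f\mapsto f_\ell$ onto degree $\ell$ has kernel $N_\ell G_\ell(\z\cdot\z')$, where $G_\ell$ is the Gegenbauer polynomial with $G_\ell(1)=1$. We regard functions of $t\in[-1,1]$ as functions on the sphere through $t=\z\cdot\z'$, whose density is proportional to $(1-t^2)^{(d-3)/2}$. Then $\|G_\ell\|_2^2=1/N_\ell$, and for fixed $\ell$ the leading coefficient of $G_\ell$ tends to $1$ as $d\to\infty$. By the Funk--Hecke formula, a kernel $H(\z\cdot\z')$ acts on degree $\ell$ as the scalar $\hat H_\ell=\langle H,G_\ell\rangle$, and $\sum_\ell N_\ell\hat H_\ell^2=\|H\|_2^2$. Finally, hypercontractivity~\cite{Beckner} gives
\begin{equation}\label{eq:hyper}
\|f_\ell\|_p\leq(p-1)^{\ell/2}\|f_\ell\|_2\qquad(p\geq2).
\end{equation}

\subsection{Bounds that are uniform in depth}

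The dual activation is $\hat\sigma(t)=\sum_{i\geq1}p_it^i$, with $\hat\sigma(1)=1$ and $\hat\sigma'(1)=\chi$. Write $t^{(0)}=t$ and $t^{(l+1)}=\hat\sigma(t^{(l)})$. The fully-connected NTK~\cite{Jacot} and its normalization are
\begin{equation}\label{eq:ntk}
\Theta_L(t)=\sum_{k=0}^Lt^{(k)}\prod_{l=k}^{L-1}\hat\sigma'(t^{(l)}),\qquad Q(t)=\frac{\Theta_L(t)}{(L+1)p_1^L}=\sum_{i\geq1}q_it^i .
\end{equation}
Radhakrishnan, Belkin and Uhler~\cite{RBU} showed that $Q$ tends to a singular kernel as $L\to\infty$. We need estimates at every finite depth.

\begin{lemma}[Coefficients]\label{lem:coef}
Let $\kappa=(\chi-p_1)/(p_1\mu)$. For all $L\geq1$, we have $0\leq q_i\leq4i^\kappa$, $q_j\geq p_j/p_1$ and $Q(1)\geq e^{\mu L}$.
\end{lemma}
\begin{proof}
All series involved have nonnegative coefficients, and $q_1=1$. Let $0\leq t<1$. From $\hat\sigma(t)\leq(1-\mu)t+\mu t^2$ we get $1-\hat\sigma(t)\geq(1-t)(1+\mu t)$. Iterating gives $\prod_{l<L}(1+\mu t^{(l)})\leq(1-t)^{-1}$. Since $\kappa\geq1$,
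\[
\hat\sigma'(t)\leq p_1+(\chi-p_1)t\leq p_1(1+\mu t)^\kappa .
\]
Also $\hat\sigma(t)\leq t\hat\sigma'(t)$, so every summand of $\Theta_L(t)$ is at most $\prod_{l<L}\hat\sigma'(t^{(l)})\leq p_1^L(1-t)^{-\kappa}$. Hence $Q(t)\leq(1-t)^{-\kappa}$. Taking $t=1-1/i$ gives $q_i\leq4i^\kappa$ for $i\geq2$.

Every summand dominates $p_1^{L-1}\hat\sigma(t)$ coefficient by coefficient, which gives the bound on $q_j$. At $t=1$ every summand is at least $1$, so $Q(1)\geq p_1^{-L}\geq e^{\mu L}$.
\end{proof}

The next lemma gives the familiar eigenvalue scaling of a dot-product kernel in high dimension~\cite{GMMM}, uniformly in $L$.

\begin{lemma}[Eigenvalues]\label{lem:eig}
Let $\lambda_\ell=\langle Q,G_\ell\rangle$. Then $\|Q\|_2=O(d^{-1/2})$, $\lambda_j=\Theta(d^{-j})$ is positive, and $\sup_{\ell>j}|\lambda_\ell|=O(d^{-j-1})$.
\end{lemma}
\begin{proof}
Let $Q_{>k}=\sum_{i>k}q_it^i$ for $k\in\{0,j\}$. Lemma~\ref{lem:coef} gives $|Q_{>k}(t)|=O(|t|^{k+1}(1-t^2)^{-\kappa-1})$. The singular factor changes the exponent in the density of $t$ by a constant, so $\|Q_{>k}\|_2=O(d^{-(k+1)/2})$. For $\ell>j$, orthogonality gives
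\[
|\lambda_\ell|=|\langle Q_{>j},G_\ell\rangle|\leq\|Q_{>j}\|_2N_{j+1}^{-1/2}=O(d^{-j-1}).
\]
Similarly, $\lambda_j=q_j\langle t^j,G_j\rangle+O(d^{-j-1/2})$, and $\langle t^j,G_j\rangle=(1+o(1))/N_j$.
\end{proof}

\section{Approximation of the trained network}\label{sm:approx}

\begin{definition}[Scores]
The normalized output of the trained network and its limiting score are
\[
\hat S(\x_*)=\frac{Q(1)}{nP\lambda_j}F(\x_*),\qquad S(\nu)=\langle h_j,\nu\rangle .
\]
\end{definition}

The normalization does not depend on the data and does not change the predicted label. We write $O_{\mathrm p}$ for bounds in probability.

\begin{theorem}[Trained network]\label{thm:net}
Suppose Assumptions~\ref{as:act} and~\ref{as:data} hold, $n\geq d^{2j}$ and $L\geq8\log(nP)/\mu$. Then $K$ is invertible with probability $1-o(1)$. An independent test image with density $\nu$ satisfies
\[
\hat S(\x_*)=S(\nu)+O_{\mathrm p}(d^{-1/2}+P^{-1/2}).
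\]
\end{theorem}
\begin{proof}
Replacing $\Theta_L$ by $Q$ in Eq.~\eqref{eq:pred} leaves $F$ unchanged. We then have $K=(Q(1)/P)I+E$, where $E$ collects the terms involving two different patches. Any two different patches have joint density at most $B^2$. Every entry of $E$ and of $\mathbf k_*$ therefore has second moment at most $B^2\|Q\|_2^2=O(1/d)$. Thus $\|E\|=O_{\mathrm p}(n)$ and $\|\mathbf k_*\|=O_{\mathrm p}(\sqrt n)$. Since $Q(1)\geq(nP)^8$, the matrix $K$ is invertible with high probability, and
\[
\hat S(\x_*)=\frac1{n\lambda_j}\mathbf k_*^T\Big(I+\frac{PE}{Q(1)}\Big)^{-1}\mathbf y=\frac{\mathbf k_*^T\mathbf y}{n\lambda_j}+O_{\mathrm p}\big(d^j(nP)^{-7}\big).
\]
Given the test image $(\z_1,\dots,\z_P)$, the terms $y_i(\mathbf k_*)_i$ are i.i.d.\ with mean $P^{-1}\sum_ug(\z_u)$, where $g=\sum_{\ell\geq j}\lambda_\ell h_\ell$. Replacing them by their mean costs $O_{\mathrm p}(d^j/\sqrt{nd})=O_{\mathrm p}(d^{-1/2})$. By Lemma~\ref{lem:eig}, $\|g/\lambda_j-h_j\|_2=O(1/d)$, so replacing $g/\lambda_j$ by $h_j$ costs $O_{\mathrm p}(1/d)$. Given $\nu$, the average $P^{-1}\sum_uh_j(\z_u)$ has mean $S(\nu)$ and variance at most $B^2/P$.
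\end{proof}

\section{Quantum algorithm}\label{sm:alg}

\subsection{Memory model}

\begin{definition}[Streaming learner]
Patches arrive one at a time and cannot be revisited. Image boundaries are marked, and a training label precedes its patches. A quantum learner with memory $s$ keeps $s$ qubits, counting any classical bits, and applies a channel depending on the current item of the stream. A classical learner keeps $s$ bits and applies a stochastic map.

In \emph{single prediction}, $n$ labelled images are followed by one test image. In \emph{continual prediction}, each round $n=1,2,\dots$ presents one labelled image and then one test image, for which the learner outputs a label.
\end{definition}

Our lower bounds allow arbitrary time-dependent channels. Our algorithms use $\mathrm{poly}(d)$ elementary gates per patch. They have read-only access to the current patch, and their clocks and workspace are included in $s$.

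\begin{theorem}[Quantum learner]\label{thm:alg}
There is a constant $C$ such that the following hold under Assumptions~\ref{as:act} and~\ref{as:data}. In each part, the network is trained on the $n\geq d^{2j}$ labelled images seen so far and has any depth $L\geq8\log(nP)/\mu$.
\begin{enumerate}
\item[(a)] If $P\geq Cd^b$, a learner with memory $O(\log d)$ makes a single prediction within $\epsilon$ of $\hat S(\x_*)$ with probability at least $0.99$.
\item[(b)] If $P\geq d^{(j+b)/2}\log^3d$ and $|S(\nu)|\geq\epsilon$ almost surely, a continual learner with memory $O(\log^2d)$ outputs $\sign F(\x_*)$ in round $n$ with probability $1-o(1)$, uniformly in $n$.
\item[(c)] If $j=2$, part (a) holds for a learner that receives one pixel at a time, never revisits a pixel, and uses $\mathrm{polylog}(d)$ gates per pixel.
\end{enumerate}
\end{theorem}

By Theorem~\ref{thm:net}, it suffices to estimate $S(\nu)$ within $3\epsilon/4$ with probability $0.995$ in (a) and (c), and to output $\sign S(\nu)$ with probability $1-o(1)$ in (b). The learner may ignore surplus patches, so we assume $P\leq d^{j+1}$.

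\subsection{The moment tensor}

Let $\Pi$ be the orthogonal projection onto symmetric traceless tensors of order $j$. Define
\[
\Phi(\z)=c\,\Pi\z^{\otimes j},\qquad T_f=\int f(\z)\Phi(\z)\,d\z ,
\]
with $c>0$ chosen so that $\|\Phi(\z)\|_F^2=N_j$. On the sphere, $\langle\Pi\z^{\otimes j},\z'^{\otimes j}\rangle$ is the monic multiple of $G_j(\z\cdot\z')$. Hence $c=O(d^{j/2})$ and $\langle\Phi(\z),\Phi(\z')\rangle=N_jG_j(\z\cdot\z')$. It follows that
\begin{equation}\label{eq:iso}
\langle T_h,T_\nu\rangle=S(\nu),\qquad\|T_h\|_F\leq\sqrt B,\qquad\|T_\nu\|_F\leq\sqrt B .
\end{equation}
We view these tensors as $d^a\times d^b$ matrices. Let $T_h=\sum_l\omega_l\mathbf u_l\mathbf v_l^T$ be a singular value decomposition, with $\omega_1\geq\omega_2\geq\cdots$.

\begin{lemma}[Variance and rank]\label{lem:tensor}
For $\z\sim\nu$, both $\|\E\,\Phi\Phi^T\|$ and $\|\E\,\Phi^T\Phi\|$ are $O(d^b)$. Moreover, $\sum_{l>r^a}\omega_l^2=O(1/d)$.
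\end{lemma}
\begin{proof}
The matrix $\int\Phi\Phi^Td\z$ commutes with $O(d)$, has trace $N_j$, and is supported on the symmetric traceless tensors of order $a$. By Schur's lemma its norm is $N_j/N_a=O(d^b)$. Likewise $\|\int\Phi^T\Phi\,d\z\|=N_j/N_b=O(d^a)$. Sampling from $\nu$ costs a factor of at most $B$.

For the second claim, enlarge $\mathcal W$ to dimension $r$. The polynomial $\langle T_h,x^{\otimes j}\rangle$ on $\mathbb R^d$ is harmonic and invariant under the orthogonal group of $\mathcal W^\perp$. It therefore equals $\sum_k\phi_k(x_{\mathcal W})|x_\perp|^{2k}$ for homogeneous polynomials $\phi_k$ satisfying
\[
\Delta\phi_k+(2k+2)(2k+d-r)\phi_{k+1}=0 .
\]
The tensor $T_0$ of $\phi_0$ is the projection of $T_h$ onto $\mathcal W^{\otimes j}$. It has Frobenius norm at most $\sqrt B$ and matrix rank at most $r^a$. By the recursion, the tensor of $\phi_k$ has Frobenius norm $O(d^{-k})$. The tensor of $|x_\perp|^{2k}$ has Frobenius norm at most $d^{k/2}$. Thus $\|T_h-T_0\|_F=O(d^{-1/2})$, and the Eckart--Young theorem gives the claim.
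\end{proof}

\subsection{Evolution driven by the stream}

We say that a random unitary $W$ implements a unitary $V$ with \emph{bias} $\eta$ if $\|\E W-V\|\leq\eta$. Biases add when independent factors are multiplied, and ancillas do not affect them. For any unit vector $\psi$,
\begin{equation}\label{eq:bias}
\E\|W\psi-V\psi\|^2=2-2\,\mathrm{Re}\,\langle V\psi,\E W\psi\rangle\leq2\eta .
\end{equation}
Replacing $V$ by $W$ therefore changes the probability of any final event by at most $\sqrt{2\eta}$. The next lemma adapts the usual analysis of random product formulas~\cite{Campbell,CHKT,Zhao}.

\begin{lemma}[Simulation from patches]\label{lem:sim}
Let $\mathsf G$ be one of $\mathsf L$, $\mathsf R$ and $\mathsf Z\otimes\mathsf A$ from Eq.~\eqref{eq:gens}. The following hold with $v=O(d^j)$ for $\mathsf L$ and $v=O(d^b)$ for the other two.
\begin{enumerate}
\item[(i)] Given $\nu$, applying $e^{-it\mathsf G[\Phi(\z)]/k}$ for $k$ patches implements $e^{-it\mathsf G[T_\nu]}$ with bias $t^2v/k$.
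\item[(ii)] Applying $e^{-ity\mathsf G[\Phi(\z)]/(kP)}$ for all patches of $k$ labelled images implements $e^{-it\mathsf G[T_h]}$ with bias $t^2(B+v/P)/k$.
\end{enumerate}
\end{lemma}
\begin{proof}
Let $M$ be a random Hermitian matrix. Taylor's formula gives $e^{-i\theta M}=I-i\theta M+\theta^2MRM$ with $\|R\|\leq1/2$. For unit vectors $\phi,\psi$,
\[
|\E\langle\phi,MRM\psi\rangle|\leq\tfrac12\E\|M\phi\|\|M\psi\|\leq\tfrac12\|\E M^2\|.
\]
The same expansion applies to $\E M$, and $(\E M)^2\preceq\E M^2$. Hence
\begin{equation}\label{eq:pulse}
\|\E e^{-i\theta M}-e^{-i\theta\E M}\|\leq\theta^2\|\E M^2\| .
\end{equation}
Part (i) follows by adding biases, using Lemma~\ref{lem:tensor} and $\|\mathsf L[\Phi(\z)]\|^2=N_j$.

For (ii), condition on $(y,\nu)$. By (i), one image implements $e^{-ity\mathsf G[T_\nu]/k}$ with bias $t^2v/(k^2P)$. Averaging over $(y,\nu)$ with Eqs.~\eqref{eq:iso} and~\eqref{eq:pulse} adds $t^2B/k^2$. Now add over the $k$ images.
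\end{proof}

Each entry of $\Phi(\z)$ is an explicit polynomial in at most $j$ pixels. A first-order product formula over the matrix entries therefore realizes a pulse, to any fixed inverse-polynomial accuracy, with $\mathrm{poly}(d)$ two-level rotations and $O(\log d)$ workspace. Each cell receives only $\mathrm{poly}(d)$ pulses before it is reset. Pixels, angles and random times thus need only $O(\log d)$ bits of precision, and we omit these rounding errors below.

\subsection{Preparation of the trained state}

Let $\mathcal U=(\mathbb C^d)^{\otimes a}$ and $\mathcal V=(\mathbb C^d)^{\otimes b}$. The Hamiltonian $\mathsf L$ acts on $\mathbb C\ket\bot\oplus(\mathcal U\otimes\mathcal V)$. A cell has state space $\mathbb C\ket\bot\oplus\mathcal U\oplus\mathcal V$, and $\mathsf R$ and $\mathsf A$ annihilate $\ket\bot$.

\begin{lemma}[The network as a density matrix]\label{lem:state}
There are constants $t_0,t_1>0$ such that \textsc{TrainCell}, run with exact evolutions, prepares a state $\rho$ satisfying
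\[
\big|\gamma^{-1}\tr(\rho\,\mathsf A[T_\nu])-S(\nu)\big|\leq\epsilon/3,\qquad\gamma=2t_1^2/t_0,
\]
for every density $\nu\leq B$.
\end{lemma}
\begin{proof}
Loading produces $\cos(t_1\|T_h\|_F)\ket\bot+\sqrt\alpha\ket{T_h}$, where
\[
\alpha=\frac{\sin^2(t_1\|T_h\|_F)}{\|T_h\|_F^2}=t_1^2\big(1+O(t_1^2)\big).
\]
To discard the column index, measure whether the state is $\ket\bot$, and trace out $\mathcal V$ if it is not. Both outcomes are kept. The cell then holds a multiple of $\ket\bot\bra\bot$ plus $\alpha\sum_l\omega_l^2\mathbf u_l\mathbf u_l^T$ on $\mathcal U$.

Evolution under $\mathsf R[T_h]$ for time $t/2$ sends $\mathbf u_l\oplus0$ to $\cos(t\omega_l/2)\mathbf u_l\oplus\sin(t\omega_l/2)\mathbf v_l$. The expectation of $\mathsf A[T_\nu]$ in this vector is $\sin(t\omega_l)\,\mathbf u_l^TT_\nu\mathbf v_l$. Integration by parts gives
\[
\omega^2\int_0^{t_0}\frac{2(t_0-t)}{t_0^2}\sin(t\omega)\,dt=\frac2{t_0}\Big(\omega-\frac{\sin t_0\omega}{t_0}\Big).
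\]
Consequently,
\[
\tr(\rho\,\mathsf A[T_\nu])=\frac{2\alpha}{t_0}\big(S(\nu)-\langle\Gamma,T_\nu\rangle\big),\qquad\Gamma=\sum_l\frac{\sin t_0\omega_l}{t_0}\mathbf u_l\mathbf v_l^T .
\]
By Lemma~\ref{lem:tensor}, $\|\Gamma\|_F^2\leq\sum_l\min(t_0^{-2},\omega_l^2)\leq r^a/t_0^2+O(1/d)$. Choose $t_0$ so that $\sqrt B\,\|\Gamma\|_F\leq\epsilon/4$. Since $|S(\nu)|\leq B$, a small enough $t_1$ makes the error from replacing $\alpha$ by $t_1^2$ at most $\epsilon/12$.
\end{proof}

\subsection{Readout}

Let $\mathsf X,\mathsf Y,\mathsf Z$ be the Pauli matrices. Attach a probe $\ket+$ to a cell, apply $e^{-i\tau\mathsf Z\otimes\mathsf A[T_\nu]/2}$, and measure $\mathsf Y$ on the probe. The outcome $\pm1$ has mean $\tr(\rho\sin(\tau\mathsf A[T_\nu]))$. Since $\|\mathsf A[T_\nu]\|\leq\sqrt B$, we can fix a constant $\tau>0$ such that
\begin{equation}\label{eq:probe}
\big|(\tau\gamma)^{-1}\E[\text{outcome}]-S(\nu)\big|\leq\epsilon/2 .
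\end{equation}

To train a bank of $m$ cells, split $n_0$ labelled images into $2m$ equal blocks, one for each evolution. On a test image, use $2m$ blocks of $\lfloor P/2m\rfloor$ patches for the $m$ probe evolutions and their inverses. For the analysis, purify the random times and retain all discarded registers and outputs. The ideal procedure is then a unitary. Conditional on the densities of the test images, Lemma~\ref{lem:sim} shows that training followed by $n_1$ predictions implements this unitary with bias
\begin{equation}\label{eq:total}
\eta=O\Big(\frac{m^2(1+d^j/P)}{n_0}+\frac{n_1m^2d^b}{P}\Big).
\end{equation}

\begin{proof}[Proof of Theorem~\ref{thm:alg}(a)]
In the ideal procedure the probe outcomes are independent given $\nu$. By Eq.~\eqref{eq:probe} and Hoeffding's inequality, a constant $m$ gives an estimate within $3\epsilon/4$ of $S(\nu)$ with probability $0.999$. Take $n_1=1$, let $n_0$ be a large constant multiple of $1+d^j/P$, and let $C$ be large. Then $\sqrt{2\eta}\leq0.004$. The learner ignores the remaining $n-n_0$ training images.
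\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:alg}(b)]
Take $m=\Theta(\log d)$ odd and $n_0=n_1=2m\lceil m(1+d^j/P)\log d\rceil$. Divide the rounds into epochs of length $n_0$, and keep two banks. In each epoch, one bank is reset and trained. The other, trained in the preceding epoch, answers the test images. The total memory is $O(\log^2d)$.

For each test image, apply the probe evolutions, coherently copy the majority of the probes in the $\mathsf Y$ basis to an output qubit, and undo the evolutions. This is the standard way of reusing quantum advice~\cite{Advice}. By the margin condition and Eq.~\eqref{eq:probe}, the constant in $m$ can be chosen so that, on an ideal fresh bank, the majority differs from $\sign S(\nu)$ with probability at most $d^{-4j}$.

Let $\Psi$ be the purified state of the fresh bank and its probes. The ideal circuit for one image maps $\Psi\ket0$ to within $2d^{-2j}$ of $\Psi\ket{\sign S(\nu)}$. By unitarity and the triangle inequality, the error over an epoch is at most $2n_0d^{-2j}=o(1)$. For the actual circuit, Eq.~\eqref{eq:total} gives
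\[
\eta=O\Big(\frac1{\log d}+\Big(\frac{d^b}{P}+\frac{d^{j+b}}{P^2}\Big)\log^5d\Big)=O\Big(\frac1{\log d}\Big).
\]
So in any given epoch after the first, all outputs equal $\sign S(\nu)$ with probability $1-o(1)$. The first epoch ends before round $d^{2j}$.
\end{proof}

\subsection{Reading each pixel once}

Let $j=2$ and $\Sigma_\nu=\int\nu(\z)\z\z^Td\z\preceq(B/d)I$. Then
\[
T_\nu=c'(d\Sigma_\nu-I),\qquad c'=\sqrt{(d+2)/(2d)} .
\]
Consider a state on $\mathbb C^d$ with an added flag level $\ket0$, initially empty. When pixel $z_i$ arrives, rotate $\ket i$ towards $\ket0$ by the angle $\theta z_i$, where $0<\theta\leq1$. At the end of each patch, measure whether the flag is occupied. If it is, record a \emph{click} and stop.

\begin{lemma}[Single-look measurement]\label{lem:click}
For an initial state $\varrho$, the probability of a click within $d$ patches drawn from $\nu$ is $\theta^2d\,\tr(\varrho\Sigma_\nu)+O(\theta^4)$.
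\end{lemma}
\begin{proof}
Write $s_i=\sin\theta z_i$ and $c_i=\cos\theta z_i$. For one patch, the click amplitude of a unit vector $\psi$ is $\sum_ie_i\psi_i$, and the no-click operator is $I-M$. Here $M$ is lower triangular, and
\[
e_i=s_i\prod_{l>i}c_l,\qquad M_{ii}=1-c_i,\qquad M_{ik}=s_is_k\prod_{k<l<i}c_l\quad(k<i).
\]
Under the uniform measure, the signs of the coordinates are independent and fair given their magnitudes. The difference $e_i-\theta z_i$ is odd in $z_i$, even in the other coordinates, and at most $\theta^3|z_i|$ in size. Hence $\int|\sum_i(e_i-\theta z_i)\psi_i|^2d\z\leq\theta^6/d$. Since $\nu\leq B$, the averaged click effect is $\theta^2\Sigma_\nu+O(\theta^4/d)$ in operator norm.

The same sign symmetry makes the off-diagonal entries of $M$ orthogonal. Using $\int z_i^2z_k^2\,d\z\leq3/d^2$, and the triangle inequality for the diagonal entries, we obtain $\int|\langle\phi,M\psi\rangle|^2d\z=O(\theta^4/d^2)$ for unit vectors $\phi,\psi$. Thus $\|\E M\|=O(\theta^2/d)$ for $\z\sim\nu$. Summing over a basis of vectors $\phi$ gives $\|\E M^TM\|=O(\theta^4/d)$.

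The averaged no-click map therefore moves a subnormalized state by $O(\theta^2/d)$ in trace norm. During $d$ patches, the state stays within $O(\theta^2)$ of $\varrho$. Each patch then contributes $\theta^2\tr(\varrho\Sigma_\nu)+O(\theta^4/d)$ to the click probability.
\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:alg}(c)]
Before each training patch, choose a uniform pair $(i,k)$ and keep only those pixels. Replace $\Phi(\z)$ by the matrix whose only nonzero entry is $d^2\Phi(\z)_{ik}$, in position $(i,k)$. This has the same mean, and its mean squared Frobenius norm is $d^2N_2$. Lemma~\ref{lem:sim}(ii) thus holds with $v=O(d^4)$, and $O(d^3)$ images train a constant number of cells. Every pulse is a single two-level rotation.

On $\mathcal U\oplus\mathcal V=\mathbb C^2\otimes\mathbb C^d$ we have $\mathsf A[T_\nu]=\mathsf X\otimes T_\nu$. Measure $\mathsf X$ to obtain $x=\pm1$, or set $x=0$ if the cell is in $\ket\bot$. Then run Lemma~\ref{lem:click} on the remaining register, using a separate block of $d$ test patches for each cell. The random variable $xc'(\theta^{-2}\mathbf 1_{\rm click}-1)$ has size $O(\theta^{-2})$. On an ideal cell its mean is $\tr(\rho\,\mathsf A[T_\nu])+O(\theta^2)$. Choose a small constant $\theta$, average over a constant number of cells, and divide by $\gamma$. Lemma~\ref{lem:state} and Hoeffding's inequality finish the proof.
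\end{proof}

\section{Datasets}\label{sm:data}

The hard family is a spherical form of the hidden-direction distributions used for statistical query lower bounds~\cite{DKS}. Classical memory--sample tradeoffs for recovering such a direction were studied by Dudeja and Hsu~\cite{DH}.

\begin{lemma}[One hidden filter]\label{lem:hard}
Let $\epsilon_j=(j+1)^{-2}9^{-j}$. There is a function $H:[-1,1]\to\{\pm1\}$, depending on $d$ and $j$, with the following property. For every unit vector $\w$, let $\mathcal D_\w$ be the distribution with uniform label $y$ and patch density $\nu(\z)=1+yH(\w\cdot\z)$. Then $\mathcal D_\w$ satisfies Assumption~\ref{as:data} with $r=1$ and $B=2$, and $yS(\nu)\geq\epsilon_j$.
\end{lemma}
\begin{proof}
Let $\phi$ minimize $\|\phi\|_1$ among monic univariate polynomials of degree $j$, and set $H=\sign\phi$. The zeros of $\phi$ have measure zero, so differentiating at the minimum shows that $H$ is orthogonal to univariate polynomials of lower degree. Averaging over the stabilizer of $\w$ shows that $h(\z)=H(\w\cdot\z)$ is orthogonal to all polynomials of degree below $j$.

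We have $yS(\nu)=\|h_j\|_2^2$ and $\|\phi\|_1=\langle h_j,\phi\rangle\leq\|h_j\|_2\|\phi\|_2$. Equation~\eqref{eq:hyper} gives $\|\phi\|_4^2\leq(j+1)3^j\|\phi\|_2^2$, and H\"older's inequality gives $\|\phi\|_2^3\leq\|\phi\|_1\|\phi\|_4^2$. Together these imply $\|h_j\|_2\geq(j+1)^{-1}3^{-j}$.
\end{proof}

Under the hypotheses of Theorem~\ref{thm:net}, the trained network therefore has test error $o(1)$ on every $\mathcal D_\w$ as $d,P\to\infty$.

\section{Performance of bounded-memory learners}\label{sm:lower}

\begin{theorem}[Lower bounds]\label{thm:lower}
Draw $\w$ uniformly from the sphere and generate the stream from $\mathcal D_\w$. Consider any fixed test image, preceded by any number of other images. A streaming learner with memory $s\geq1$ predicts its label correctly with probability at most
\begin{align*}
&\tfrac12+O\Big(\sqrt{P\,(s/d)^j}\Big)&&\text{if it is classical,}\\
&\tfrac12+O\Big(\sqrt{P\,(s+\log d)^{j+2}/d^b}\Big)&&\text{if it is quantum.}
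\end{align*}
\end{theorem}

The theorem follows from Lemmas~\ref{lem:chain}, \ref{lem:classical} and~\ref{lem:quantum}. As in streaming lower bounds for Max-Cut~\cite{KKS,KP}, we compare the learner with a copy that receives uninformative data. We track relative entropy rather than trace distance.

\subsection{Information per patch}

Fix $y\in\{\pm1\}$. For a family of $s$-qubit states $\rho(\w)$, define
\begin{equation}\label{eq:info}
\bar\rho=\int\rho(\w)\,d\w,\qquad\rho_\z=\int\big(1+yH(\w\cdot\z)\big)\rho(\w)\,d\w,\qquad\mathcal I=\int D(\rho_\z\|\bar\rho)\,d\z ,
\end{equation}
where $D$ is the quantum relative entropy. Since $H$ has mean zero, each $\rho_\z$ is a state and $\int\rho_\z\,d\z=\bar\rho$. Thus $\mathcal I$ is the mutual information between the memory and a fresh patch. Let $\mathcal I_{\rm q}(s)$ be its supremum over $y$ and all families, and $\mathcal I_{\rm c}(s)$ its supremum over $y$ and diagonal families.

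\begin{lemma}\label{lem:chain}
The success probability in Theorem~\ref{thm:lower} is at most $\frac12+\sqrt{P\,\mathcal I_{\rm c}(s)/2}$ for a classical learner and $\frac12+\sqrt{P\,\mathcal I_{\rm q}(s)/2}$ for a quantum learner.
\end{lemma}
\begin{proof}
Fix the test label $y$. Let $\rho_u(\w)$ be the memory after $u$ test patches, averaged over everything except $\w$, and let $\bar\rho_u$ be its average over $\w$. Let $\rho_u^\circ$ be the state obtained by starting from $\bar\rho_0$ and supplying $u$ uniform patches. It does not depend on $y$.

Given $\w$ and $y$, the next patch is independent of the memory. After averaging over $\w$, that patch $\z$ is uniform, and the conditional memory state is the state $\rho_\z$ formed from the family $\rho_u(\w)$. Data processing~\cite{Wilde} gives
\[
D(\bar\rho_{u+1}\|\rho^\circ_{u+1})\leq\int D(\rho_\z\|\rho_u^\circ)\,d\z=\int D(\rho_\z\|\bar\rho_u)\,d\z+D(\bar\rho_u\|\rho_u^\circ).
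\]
Sum over $u$ and apply Pinsker's inequality. A prediction made from $\rho_P^\circ$ is correct with probability $1/2$ for uniform $y$, and the claim follows.
\end{proof}

\subsection{Classical memory}

The argument is a spherical version of the level-$\ell$ inequalities used in Ref.~\cite{GKKRW}.

\begin{lemma}\label{lem:classical}
$\mathcal I_{\rm c}(s)=O((s/d)^j)$.
\end{lemma}
\begin{proof}
Condition on a memory value of probability $\delta>0$, and set $\beta=\max\{j,\lceil\log(1/\delta)\rceil\}$. The posterior density $\pi$ of $\w$ is at most $e^\beta$. The next patch has density $1+y\bar h$, where $\bar h(\z)=\int H(\w\cdot\z)\pi(\w)\,d\w$. Its relative entropy from the uniform distribution is at most
\[
\|\bar h\|_2^2=\sum_{\ell\geq j}\hat H_\ell^2\|\pi_\ell\|_2^2\leq\sup_{\ell\geq j}\frac{\|\pi_\ell\|_2^2}{N_\ell}.
\]
We claim that $\|\bar h\|_2^2\leq(e^2\beta/d)^j$. Since $|\bar h|\leq1$, we may assume $e^2\beta\leq d$.

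For $\ell\leq\beta$, take $p=1+\beta/\ell$. H\"older's inequality and Eq.~\eqref{eq:hyper} give
\[
\|\pi_\ell\|_2^2=\langle\pi,\pi_\ell\rangle\leq e^{\beta/p}(p-1)^{\ell/2}\|\pi_\ell\|_2 ,
\]
so $\|\pi_\ell\|_2^2\leq(e^2\beta/\ell)^\ell$. By Eq.~\eqref{eq:dim}, $\|\pi_\ell\|_2^2/N_\ell\leq(e^2\beta/d)^\ell$. For $\ell>\beta$, this ratio is at most $e^\beta/N_\beta\leq(e\beta/d)^\beta$. The claim follows.

There are at most $2^s$ memory values, so $\Pr[\log(1/\delta)>s+x]\leq e^{-x}$. Hence $\E\beta^j=O(s^j)$. Averaging over the memory value proves the lemma.
\end{proof}

\subsection{Quantum memory}

We use two published inequalities. The first is V.~Markov's coefficient bound~\cite{Natanson}: if a real polynomial of degree at most $s$ is bounded by $1$ on $[-1,1]$, its coefficient of $x^\ell$ is at most $s^\ell/\ell!$ in size. The second concerns $D_1\times D_2$ matrices $M_i$, independent standard Gaussians $g_i$ and $p\geq1$:
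\begin{equation}\label{eq:nck}
\Big(\E\Big\|\sum_ig_iM_i\Big\|^p\Big)^{1/p}=O\Big(\sqrt{p+\log(D_1+D_2)}\Big)\max\Big\{\Big\|\sum_iM_iM_i^\dagger\Big\|,\Big\|\sum_iM_i^\dagger M_i\Big\|\Big\}^{1/2}.
\end{equation}
It follows by integrating the tail bound of Ref.~\cite{Tropp}, Theorem 4.1.1.

In the next two lemmas, $\Xi$ is a bounded function from the sphere to Hermitian $2^s\times2^s$ matrices, with harmonic components $\Xi_\ell$. We write $\Lambda=s+j\log d$. The first lemma follows Pisier's logarithmic bound for the Rademacher projection~\cite{Pisier}.

\begin{lemma}[Degrees above $j$]\label{lem:high}
Suppose $j+1\leq s\leq\sqrt d$ and $\|\Xi(\z)\|\leq1$ for all $\z$. Then
\[
\int\Big\|\sum_{\ell>j}\hat H_\ell\,\Xi_\ell(\w)\Big\|\,d\w=O\big((s/\sqrt d)^{j+1}\big).
\]
\end{lemma}
\begin{proof}
Write $\|\Xi\|_*=(\int\|\Xi(\w)\|^2d\w)^{1/2}$. Parseval's identity in Frobenius norm gives $\|\Xi_\ell\|_*\leq2^{s/2}$. For $|x|<1$, the Poisson kernel
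\[
\sum_\ell x^\ell N_\ell G_\ell(t)=\frac{1-x^2}{(1-2xt+x^2)^{d/2}}
\]
is a probability density, so $\|\sum_\ell x^\ell\Xi_\ell\|_*\leq1$. When $|x|\leq1/2$, the terms with $\ell>s$ have total norm at most $1$. The polynomial $\sum_{\ell\leq s}(x/2)^\ell\Xi_\ell$ thus has norm at most $2$ on $[-1,1]$. Applying Markov's bound after composing with a norming functional yields
\[
\|\Xi_\ell\|_*\leq2(2s)^\ell/\ell!\qquad(\ell\leq s).
\]
Since $|\hat H_\ell|\leq N_\ell^{-1/2}\leq(\ell/d)^{\ell/2}$, the degrees $j<\ell\leq s$ contribute at most
\[
2\sum_{\ell>j}\big(2es/\sqrt{\ell d}\big)^\ell=O\big((s/\sqrt d)^{j+1}\big).
\]
By Parseval's identity again, the degrees above $s$ together contribute at most $2^{s/2}N_s^{-1/2}\leq(2s/d)^{(j+1)/2}$.
\end{proof}

The second lemma iterates Eq.~\eqref{eq:nck}, as in Haagerup and Pisier~\cite{HP}.

\begin{lemma}[Degree $j$]\label{lem:chaos}
Let $V=\int\Xi(\z)^2d\z$ and $\lambda>0$. There is a number $K_0=O(\Lambda^{j/2}d^{a/2})$ such that, outside a set of $\w$ of measure at most $d^{-j}$,
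\[
\pm\Xi_j(\w)\preceq K_0(\lambda I+V/\lambda).
\]
\end{lemma}
\begin{proof}
Set $W=(\lambda I+V/\lambda)^{-1/2}$. For $\mathbf i\in[d]^j$, define $M_{\mathbf i}=\int\Phi(\z)_{\mathbf i}\,W\Xi(\z)W\,d\z$. These Hermitian matrices form a symmetric traceless tensor $M$, which we regard as a multilinear map. Then $W\Xi_j(\w)W=c\,M(\w,\dots,\w)$. Bessel's inequality and $W^2\preceq I/\lambda$ give
\begin{equation}\label{eq:square}
\sum_{\mathbf i}M_{\mathbf i}^2\preceq\int(W\Xi(\z)W)^2d\z\preceq WVW/\lambda\preceq I .
\end{equation}

Let $\g_1,\dots,\g_j$ be independent standard Gaussian vectors and $\g=j^{-1/2}\sum_k\g_k$. Given $\g$, each $\g_k$ has mean $\g/\sqrt j$, and all cross-covariances are multiples of the identity. Since $M$ is traceless, Wick's formula gives
\[
\E[M(\g_1,\dots,\g_j)\mid\g]=j^{-j/2}M(\g,\dots,\g).
\]
The direction of $\g$ is uniform and independent of its length. Also $\E|\g|^j\geq d^{j/2}$ and $c=O(d^{j/2})$. By Jensen's inequality, the $L^p$ norm of $\|W\Xi_j(\w)W\|$ is therefore at most a constant times that of $\|M(\g_1,\dots,\g_j)\|$.

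Take $p=j\log d$ and apply Eq.~\eqref{eq:nck} to $\g_1,\dots,\g_j$ in turn. Each application costs a factor $O(\sqrt\Lambda)$ and turns one tensor index into a block row index or a block column index. We are left with $2^j$ block matrices whose blocks are the $M_{\mathbf i}$. Each has $d^k$ block rows and $d^{j-k}$ block columns for some $k$. By Eq.~\eqref{eq:square}, every block row and every block column has norm at most $1$. Each matrix thus has norm at most $d^{\min(k,j-k)/2}\leq d^{a/2}$.

The $L^p$ norm of $\|W\Xi_j(\w)W\|$ is consequently $O(\Lambda^{j/2}d^{a/2})$. A random variable exceeds $e$ times its $L^p$ norm with probability at most $e^{-p}=d^{-j}$. Conjugating by $W^{-1}$ proves the lemma.
\end{proof}

\begin{lemma}\label{lem:quantum}
$\mathcal I_{\rm q}(s)=O(\Lambda^{j+2}d^{-b})$.
\end{lemma}
\begin{proof}
Adding idle qubits, we may assume $s\geq j+1$. If $s>\sqrt d$, the claim follows from $\mathcal I\leq s$, so we also assume $s\leq\sqrt d$. Mix each $\rho(\w)$ with the maximally mixed state, giving the latter weight $d^{-j}$. By the Fannes--Audenaert continuity bound for entropy~\cite{Wilde}, this changes $\mathcal I$ by $O(\Lambda d^{-j})$. All eigenvalues of $\rho_\z$ and $\bar\rho$ now lie in $[e^{-\Lambda},1]$.

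Put $\Xi(\z)=\log\rho_\z-\log\bar\rho$, so that $\|\Xi(\z)\|\leq\Lambda$, and define
\[
J=\int\tr\big[(\rho_\z-\bar\rho)\,\Xi(\z)\big]d\z=\int\big[D(\rho_\z\|\bar\rho)+D(\bar\rho\|\rho_\z)\big]d\z\geq\mathcal I .
\]
We may assume $J>0$. We will bound $J$ in terms of $\sqrt J$.

First expand in the two eigenbases, as in Ref.~\cite{NS}. Let $(\alpha_k,\phi_k)$ and $(\beta_l,\psi_l)$ be the eigenpairs of $\rho_\z$ and $\bar\rho$, and put $x_{kl}=\log(\alpha_k/\beta_l)$. Then
\[
\tr\big[\bar\rho\,\Xi(\z)^2\big]=\sum_{k,l}|\langle\phi_k,\psi_l\rangle|^2\beta_l\,x_{kl}^2,\qquad
\tr\big[(\rho_\z-\bar\rho)\Xi(\z)\big]=\sum_{k,l}|\langle\phi_k,\psi_l\rangle|^2\beta_l\,x_{kl}(e^{x_{kl}}-1).
\]
For every real $x$ we have $x^2\leq(1+|x|)\,x(e^x-1)$, and here $|x_{kl}|\leq\Lambda$. With $V=\int\Xi(\z)^2d\z$, this gives
\begin{equation}\label{eq:self}
\tr(\bar\rho V)\leq2\Lambda J .
\end{equation}

Next, Eq.~\eqref{eq:info} and the Funk--Hecke formula give
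\[
J=y\int\tr\Big[\rho(\w)\sum_{\ell\geq j}\hat H_\ell\,\Xi_\ell(\w)\Big]d\w .
\]
By Lemma~\ref{lem:high}, the degrees above $j$ contribute $O(\Lambda^{j+2}d^{-(j+1)/2})$. For degree $j$, apply Lemma~\ref{lem:chaos} with $\lambda=\sqrt{2\Lambda J}$. On its exceptional set, use $\|\Xi_j(\w)\|\leq\Lambda\|N_jG_j\|_2=\Lambda\sqrt{N_j}$. By Eq.~\eqref{eq:self}, the contribution of degree $j$ is at most
\[
N_j^{-1/2}\Big(K_0\big(\lambda+\tr(\bar\rho V)/\lambda\big)+d^{-j}\Lambda\sqrt{N_j}\Big)=O\big(\Lambda^{(j+1)/2}d^{-b/2}\sqrt J+\Lambda d^{-j}\big).
\]
Since $(j+1)/2\geq b$, we conclude that
\[
J=O\big(\Lambda^{(j+1)/2}d^{-b/2}\sqrt J+\Lambda^{j+2}d^{-b}\big).
\]
Solving this quadratic inequality in $\sqrt J$ gives $J=O(\Lambda^{j+2}d^{-b})$.
\end{proof}

\subsection{The two thresholds}

It remains to show that a small classical memory succeeds at $P\approx d^j$. We use the sketch of Alon, Matias and Szegedy~\cite{AMS}.

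\begin{lemma}\label{lem:ams}
If $P\geq Cd^j$ for a sufficiently large constant $C$, then Theorem~\ref{thm:alg}(a) holds for a classical learner with $O(\log d)$ bits.
\end{lemma}
\begin{proof}
Let $\xi$ be a tensor of $4$-wise independent signs, generated from $O(\log d)$ random bits. The product $\langle\xi,T_h\rangle\langle\xi,T_\nu\rangle$ has mean $S(\nu)$ and second moment at most $3B^2$. Each factor has second moment at most $B$.

Estimate the first factor by averaging $y\langle\xi,\Phi(\z)\rangle$ over one patch from each of $d^{2j}$ training images. Estimate the second by averaging $\langle\xi,\Phi(\z)\rangle$ over the test patches. Since $\E_\xi\langle\xi,\Phi(\z)\rangle^2=N_j$, the mean squared errors are at most $N_j/d^{2j}$ and $N_j/P$. Average the products for a constant number of independent tensors $\xi$, and take $C$ large. Chebyshev's inequality and Theorem~\ref{thm:net} give the claim.
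\end{proof}

\begin{corollary}[Memory needed to reproduce the network]\label{cor:main}
Let $\sigma$ satisfy Assumption~\ref{as:act}, and let $B\geq2$ and $\epsilon\leq\epsilon_j/2$. Take $P=\lceil d^\zeta\rceil$ for a fixed $\zeta>0$, with $n\geq d^{2j}$ and $L\geq8\log(nP)/\mu$. Consider making a single prediction within $\epsilon$ of $\hat S(\x_*)$, with probability $0.99$, for every distribution satisfying Assumption~\ref{as:data}.
\begin{enumerate}
\item[(a)] The least quantum memory is $O(\log d)$ if $\zeta>\lceil j/2\rceil$, and $d^{\Omega(1)}$ if $\zeta<\lceil j/2\rceil$.
\item[(b)] The least classical memory is $O(\log d)$ if $\zeta>j$, and $\Omega(d^{1-\zeta/j})$ if $\zeta<j$.
\end{enumerate}
\end{corollary}
\begin{proof}
The upper bounds are Theorem~\ref{thm:alg}(a) and Lemma~\ref{lem:ams}. By Theorem~\ref{thm:net} and Lemma~\ref{lem:hard}, the sign of such a prediction equals the true label with probability $0.99-o(1)$ on every $\mathcal D_\w$. Theorem~\ref{thm:lower} then gives both lower bounds.
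\end{proof}

\end{document}
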